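# Higher-Order Low-Rank Regression Below the Factor $p+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies least squares regression with outputs of order $p$ under a multilinear rank constraint. The HOLRR algorithm of Rabusseau and Kadri approximates this problem within a factor $p+1$. For every $p\ge2$ and arbitrary ranks, we obtain the factor $(p+1)(1-c\ln\ln\kappa/\ln\kappa)$ in randomized polynomial time, without enlarging any rank. Here $c>0$ is an absolute constant and $\kappa$ is a spectral parameter that never exceeds $R=\max(16,\text{largest rank})$. Under the Small-Set Expansion Hypothesis, the saving $\ln\ln\kappa/\ln\kappa$ has the best possible order for each fixed $p$. We also obtain the factor $(p+1)(1-\Omega(\alpha))$ deterministically in additional time $2^{O(R^\alpha)}$, for any fixed $\alpha\in(0,1]$.

## 1 Introduction

A multilinear rank constraint lets a regression model exploit the structure of tensor-valued outputs, but it makes the least squares problem non-convex. Rabusseau and Kadri (2016, Theorem 2) showed that optimizing each of the $p+1$ modes separately loses at most a factor $p+1$. With an identity design and no regularization, this is the classical guarantee of the truncated higher-order SVD (HOSVD).

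We improve this factor in the worst case. It can only be approached when the optimal solution discards almost the same part of the data along different modes. We show that a part which is visible from *three* modes can be assembled approximately from a polynomial number of pieces, computed in advance (Theorem 1). The search over subspaces then becomes a search for a small, nearly isolated vertex set in a graph.

This reduction gives a polynomial-time algorithm (Theorem 2) and a trade-off between time and accuracy (Theorem 3). A lower bound shows that the first guarantee has the right dependence on $\kappa$ (Theorem 4).

**Related work.** The HOSVD bound goes back to De Lathauwer et al. (2000). Fahrbach and Ghadiri (2025) proved that it is tight for HOSVD, its sequentially truncated variant, and higher-order orthogonal iteration. They asked for a polynomial-time algorithm with a strictly smaller ratio; see also Amsel et al. (2026, Section 6.1). To our knowledge, Theorem 2 is the first such guarantee for arbitrary ranks. A strict inequality for the analogous tensor train bound appears in Colbrook and Stepaniants (2026). The $(1+\varepsilon)$-approximations of Song et al. (2019) and Mahankali et al. (2022) that respect the multilinear rank have running-time bounds exponential in $R^2$ or more.

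Several of our tools are borrowed.

- Theorem 1 adapts the second-moment argument of Kesten and Stigum (1966), used for broadcasting on trees by Evans et al. (2000). It is motivated by the quantum no-broadcasting theorem (Barnum et al., 1996).
- The semidefinite program and its rounding follow Raghavendra, Steurer and Tetali (2010) and Bansal et al. (2011). Savings of the form $\ln\ln/\ln$ appear in Halperin (2002) for vertex cover.
- Theorem 3 adapts the alternative between enumeration and random walks of Arora et al. (2010), combined with Maurey's sampling argument.
- Theorem 4 starts from Raghavendra, Steurer and Tulsiani (2012). Gandhi and Kortsarz (2015) proved a related factor-two hardness result for graphs.

**Paper outline.** Section 2 fixes notation. Section 3 develops the reduction and proves the guarantees. Section 4 covers kernels, and Section 5 proves the lower bound.

## 2 Preliminaries

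Tensor norms are Frobenius norms, $\preceq$ is the semidefinite order, and $A^{+/2}$ is the pseudo-inverse of $A^{1/2}$. Constants in $O(\cdot)$ are absolute unless subscripted. Inputs are dense arrays. Our algorithms use exact arithmetic, with eigendecompositions and the sampling of Gaussian and uniform variables as primitives.

### 2.1 Tensors and Truncation

Fix $\mathcal T\in\mathbb R^{d_0\times\cdots\times d_p}$, with modes numbered $0,\dots,p$, and ranks $1\le R_i\le d_i$. For a matrix $Z$ attached to mode $i$, write $Z\mathcal T$ for the mode product $\mathcal T\times_iZ$. For any sum or product $Z$ of such operators, write
$$\langle Z\rangle=\langle\mathcal T,Z\mathcal T\rangle .$$
Symmetric matrices attached to distinct modes commute, so scalar inequalities apply to them by simultaneous diagonalization.

**Loss.** Call $Z_i$ *feasible* if $0\preceq Z_i\preceq I$ and $\operatorname{tr}Z_i=d_i-R_i$. For a set $J$ of modes, let
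$$\ell\big((Z_i)_{i\in J}\big)=\Big\langle I-\prod_{i\in J}(I-Z_i)\Big\rangle ,$$
and let $\mathrm{OPT}_J$ be its minimum over feasible matrices. The loss is monotone and subadditive in the set of modes.

The loss is also affine in each $Z_i$. With the other matrices fixed, one eigendecomposition therefore gives a best feasible $Z_i$ that is an orthogonal projection. We call this an *update* of mode $i$. For projections, $\ell=\|\mathcal T-\prod_i(I-Z_i)\mathcal T\|^2$. Hence $\mathrm{OPT}=\mathrm{OPT}_{\{0,\dots,p\}}$ is the squared distance from $\mathcal T$ to the tensors of multilinear rank at most $(R_0,\dots,R_p)$.

**Truncation.** Let $C_i=T_{(i)}T_{(i)}^\top$ be the Gram matrix of the mode-$i$ unfolding, so that $\langle Z_i\rangle=\operatorname{tr}(Z_iC_i)$. Fix an eigenbasis of $C_i$, ordered by decreasing eigenvalue. Let $D_i$ project onto the last $d_i-R_i$ eigenvectors. Let $\lambda_i$ be the $(R_i+1)$th eigenvalue (zero if $R_i=d_i$), and put $\tau_i=\langle D_i\rangle=\mathrm{OPT}_{\{i\}}$. The HOSVD chooses $Z_i=D_i$.

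**Disagreement.** For $0\preceq B,B'\preceq I$ on distinct modes, define
$$\Delta(B,B')=\langle B+B'-2BB'\rangle=\|(B-B')\mathcal T\|^2+\langle B-B^2\rangle+\langle B'-B'^2\rangle. \tag{1}$$
The number $b+b'-2bb'$ is the probability that two independent coins with biases $b,b'$ disagree. It follows that $|\langle B\rangle-\langle B'\rangle|\le\Delta(B,B')$, and that $\Delta$ obeys the triangle inequality for matrices on three distinct modes.

### 2.2 Gaussian Tails

Let $\bar\Phi$ be the standard Gaussian tail. The formula $\bar\Phi(t)=(2\pi)^{-1/2}\int_0^\infty e^{-(t+u)^2/2}du$ shows that $\bar\Phi(t)\ge e^{-t^2}/3$ and that $e^{t^2/2}\bar\Phi(t)$ is decreasing. For standard Gaussians $g,g'$ with correlation $\rho\ge0$, and $t\ge0$,
$$\Pr[g,g'\ge t]\ge\tfrac13e^{-(1-\rho)t^2}\,\bar\Phi(t), \tag{2}$$
$$\Pr[g,g'\ge t]\le e^{-t^2/6}\,\bar\Phi(t)\qquad\text{if }\rho\le\tfrac12. \tag{3}$$
For (2), write $g'=\rho g+\sqrt{1-\rho^2}\,h$ and require $g\ge t$ and $h\ge t\sqrt{1-\rho}$. For (3), use $\Pr[g+g'\ge2t]\le\bar\Phi(2t/\sqrt3)$.

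## 3 Improved Approximation for Tensor-Valued Regression

### 3.1 Problem Formulation

Given $X\in\mathbb R^{N\times d_0}$, $\mathcal Y\in\mathbb R^{N\times d_1\times\cdots\times d_p}$ and $\gamma\ge0$, the problem is
$$\min_{\mathcal W}\ \mathcal L(\mathcal W)=\|\mathcal W\times_0X-\mathcal Y\|^2+\gamma\|\mathcal W\|^2\quad\text{s.t.}\quad\operatorname{rank}(\mathcal W)\le(R_0,\dots,R_p). \tag{4}$$
Let $\mathcal W^*$ be a solution. The case $p=1$ is reduced-rank regression, which is exactly solvable, so we assume $p\ge2$.

Set $\Sigma=X^\top X+\gamma I$ and $\mathcal T=\mathcal Y\times_0\Sigma^{+/2}X^\top$. Using the notation of Section 2.1 for this tensor, define
$$R=\max\{16,R_0,\dots,R_p\},\qquad \kappa=\max\Big\{16,\ \max_{i:\,\tau_i>0}\frac{R_i\lambda_i}{\tau_i}\Big\}.$$
Since $\tau_i\ge\lambda_i$, we always have $\kappa\le R$. If eigenvalues number $R_i+1$ and $2R_i$ of each $C_i$ are comparable, then $\kappa=O(1)$.

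**Proposition 1.** *From feasible $Z_0,\dots,Z_p$ with loss at most $\rho\,\mathrm{OPT}$, where $\rho\ge1$, one can compute in polynomial time a tensor $\mathcal W$ that satisfies the rank constraint and $\mathcal L(\mathcal W)\le\rho\,\mathcal L(\mathcal W^*)$.*

*Proof.* The range of $X^\top$ lies in that of $\Sigma$, so expanding the squares gives
$$\mathcal L(\mathcal W)=\|\mathcal W\times_0\Sigma^{1/2}-\mathcal T\|^2+L_0,\qquad L_0=\mathcal L(\mathcal T\times_0\Sigma^{+/2})\ge0.$$
Mode products do not increase ranks, so $\mathcal L(\mathcal W^*)\ge\mathrm{OPT}+L_0$.

Update every mode once to obtain projections. Put $\mathcal T'=\prod_i(I-Z_i)\mathcal T$ and $\mathcal W=\mathcal T'\times_0\Sigma^{+/2}$. The projection $\Sigma^{1/2}\Sigma^{+/2}$ fixes $\mathcal T$. Therefore $\mathcal L(\mathcal W)\le\|\mathcal T'-\mathcal T\|^2+L_0\le\rho(\mathrm{OPT}+L_0)$. ∎

**Reduction to three modes.** Split the modes into $\lfloor(p+1)/3\rfloor\ge(p+1)/5$ triples and at most two remaining modes, on which we use $D_i$. Suppose that on each triple $J$ we attain loss at most $(3-\zeta)\mathrm{OPT}_J$. By monotonicity and subadditivity, the total loss is then at most
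$$(p+1)(1-\zeta/5)\,\mathrm{OPT}. \tag{5}$$

Fix a triple and rename it $J=\{1,2,3\}$. If one of its $\tau_i$ vanishes, the HOSVD has factor at most $2$ on it. Otherwise, rescale $\mathcal T$ so that
$$\tau_1+\tau_2+\tau_3=3 .$$
Then $\ell(D_1,D_2,D_3)\le3$ and $\mathrm{OPT}_J\ge1$.

Throughout this section, $\varepsilon>0$ is below a sufficiently small absolute constant. Call the triple *critical* if $\mathrm{OPT}_J\le1+\varepsilon$ and no single-mode update of $(D_1,D_2,D_3)$ has loss at most $3-\varepsilon$. On a non-critical triple, the HOSVD or one of these updates already has factor $3-\varepsilon$, because $3/(1+\varepsilon)\le3-\varepsilon$.

### 3.2 From Tensors to Graphs

Let $M_i$ project onto those of the first $R_i$ eigenvectors of $C_i$ whose eigenvalues are at most $2\lambda_i$. On its range, $C_i$ has spectrum in $[\lambda_i,2\lambda_i]$. A *resolution* of $M_i$ is a finite family $(F_y)_{y\in V_i}$ of nonzero positive semidefinite matrices with sum $M_i$. We write $\mu_y=\langle F_y\rangle>0$.

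The following theorem says that one choice of resolutions serves all nearly agreeing triples of matrices at once, with a loss independent of the dimensions.

**Theorem 1.** *In time polynomial in the input size and $\ln(1/\varepsilon)$, one can compute resolutions of $M_1,M_2,M_3$ with $|V_i|\le R^4$ and the following property. For all matrices $0\preceq B_i\preceq M_i$, there are sets $S_i\subseteq V_i$ such that the matrices $\hat B_i=\sum_{y\in S_i}F_y$ satisfy*
$$\sum_{i\ne j}\Delta(\hat B_i,B_j)\le40\sum_{i<j}\Delta(B_i,B_j)+8\varepsilon\sum_i\langle B_i\rangle .$$

*Proof.* **An averaging operator.** Let $\mathcal S_i$ be the space of symmetric matrices $B=M_iBM_i$, with inner product
$$(B,B')_i=\operatorname{tr}(C_i^{1/2}BC_i^{1/2}B').$$
We have $(M_i,B)_i=\langle B\rangle$, and $(B,B)_i\le\langle B^2\rangle$ by Cauchy–Schwarz. Give $\mathcal S=\mathcal S_1\oplus\mathcal S_2\oplus\mathcal S_3$ the sum $(\cdot,\cdot)$ of these inner products.

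Let $\{i,j,k\}=\{1,2,3\}$. For symmetric $F,F'$ on modes $j,k$, define $\Gamma_i(F,F')\in\mathcal S_i$ by
$$(B,\Gamma_i(F,F'))_i=\langle BFF'\rangle\qquad\text{for all }B\in\mathcal S_i.$$
Explicitly, with the Kronecker factors suitably ordered,
$$\Gamma_i(F,F')=C_i^{+/2}M_i\,T_{(i)}(F\otimes F'\otimes I)T_{(i)}^\top\,M_iC_i^{+/2}.$$
Thus $\Gamma_i$ is bilinear, sends positive semidefinite pairs to positive semidefinite matrices, and satisfies $\Gamma_i(I,I)=M_i$.

Define $\mathcal A:\mathcal S\to\mathcal S$ by $(\mathcal AB)_i=\frac12\big(\Gamma_i(B_j,I)+\Gamma_i(I,B_k)\big)$. Then
$$(B',\mathcal AB)=\tfrac12\sum_{i\ne j}\langle B'_iB_j\rangle,$$
so $\mathcal A$ is self-adjoint. By positivity, it does not increase $\max_i\|B_i\|_{\rm op}$. Its spectrum therefore lies in $[-1,1]$.

**The cost of a representation.** Given three resolutions and $B\in\mathcal S$, let
$$\mathcal N(B)=\min\Big\{\sum_i\sum_{y\in V_i}\mu_yf_y^2\ :\ \sum_{y\in V_i}f_yF_y=B_i\text{ for }i=1,2,3\Big\},$$
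with value $\infty$ if no such real coefficients exist.

The function $\mathcal N$ depends only on the operators $\Psi_i:B\mapsto\sum_{y\in V_i}\mu_y^{-1}(F_y,B)_iF_y$. Indeed, its $i$th summand equals $(B_i,\Psi_i^+B_i)_i$ on the range of $\Psi_i$ and is infinite elsewhere. Multiplying $F_y$ by a positive number multiplies its term in $\Psi_i$ by the same number. By Carathéodory's theorem for cones, we can therefore rescale the $F_y$ and keep at most $R^4$ of them without changing $\Psi_i$. This takes polynomial time, by successively eliminating linear dependencies. The pruned family is still a resolution, because its sum is $\Psi_i(M_i)$.

**Initialization.** Let $e_1,\dots,e_m$ be the eigenvectors spanning the range of $M_i$. Take the nonzero matrices $(e_a\pm e_b)(e_a\pm e_b)^\top/(4m)$, over all ordered pairs $(a,b)$ and both signs. They sum to $M_i$.

The coefficients $\pm m(B_i)_{ab}$ represent $B_i$, and the two values of $\mu$ for a pair sum to at most $2\lambda_i/m$. Since $(B_i,B_i)_i\ge\lambda_i\|B_i\|_F^2$, the initial cost satisfies $\mathcal N_0(B)\le2R\,(B,B)$.

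**Iteration.** Append $I-M_j$ to the current resolution of each mode $j$, so that the extended family sums to $I$. The new resolution of mode $i$ consists of the nonzero matrices $\Gamma_i(F_y,F_{y'})$, where $y,y'$ range over the extended families of modes $j,k$. Do this for the three modes simultaneously, then prune. Let $\mathcal N_s$ be the cost after $s$ rounds.

Suppose $f$ optimally represents $B$ before round $s$, and give the appended elements coefficient zero. The coefficients $(f_y+f_{y'})/2$ then represent $(\mathcal AB)_i$ in the new family. We have $\langle\Gamma_i(F_y,F_{y'})\rangle=\langle M_iF_yF_{y'}\rangle\le\langle F_yF_{y'}\rangle$, so their cost is at most
$$\tfrac14\sum_{y\in V_j}\mu_yf_y^2+\tfrac14\sum_{y'\in V_k}\mu_{y'}f_{y'}^2+\tfrac12\langle B_jB_k\rangle .$$
Summing over $i$ gives
$$\mathcal N_s(\mathcal AB)\le\tfrac12\mathcal N_{s-1}(B)+\tfrac12(B,\mathcal AB). \tag{6}$$

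Stop at the first $s$ with $2R\cdot1.62^{-s}\le\varepsilon$. Let $\mathcal S^+$ be the span of the eigenvectors of $\mathcal A$ with eigenvalue at least $0.9$. For $\tilde B\in\mathcal S^+$, iterating (6) yields
$$
\begin{aligned}
\mathcal N_s(\tilde B)&\le2^{-s}\mathcal N_0(\mathcal A^{-s}\tilde B)+\sum_{l=1}^s2^{-l}(\tilde B,\mathcal A^{1-2l}\tilde B)\\
&\le\varepsilon(\tilde B,\tilde B)+(\tilde B,\varphi(\mathcal A)\tilde B),\qquad\varphi(\theta)=\frac{\theta}{2\theta^2-1}.
\end{aligned}\tag{7}
$$

**Thresholding.** Now let $0\preceq B_i\preceq M_i$ and put $b=\sum_i\langle B_i\rangle$. Then
$$(B,B)\le b,\qquad\sum_{i<j}\Delta(B_i,B_j)=2b-2(B,\mathcal AB). \tag{8}$$
Let $\tilde B$ be the orthogonal projection of $B$ onto $\mathcal S^+$. Let $f$ represent it optimally, and put $S_i=\{y\in V_i:f_y\ge\frac12\}$. For $i\ne j$, define
$$
\begin{aligned}
e_{ij}&=\sum_{y\in V_i}\Big[(f_y-1)^2\langle F_yB_j\rangle+f_y^2\langle F_y(I-B_j)\rangle\Big]+\langle(I-M_i)B_j\rangle\\
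&=\sum_{y\in V_i}\mu_yf_y^2-2\langle\tilde B_iB_j\rangle+\langle B_j\rangle .
\end{aligned}
$$
Every term in the first line is nonnegative. Comparing it termwise with $\Delta(\hat B_i,B_j)=\langle\hat B_i(I-B_j)\rangle+\langle(I-\hat B_i)B_j\rangle$ shows that $\Delta(\hat B_i,B_j)\le4e_{ij}$.

For $\theta\in[0.9,1]$ we have
$$\varphi(\theta)-1=\frac{(1-\theta)(1+2\theta)}{2\theta^2-1}\le5(1-\theta).$$
Hence $(\varphi(\theta)-2\theta)\mathbf 1_{\theta\ge0.9}\le9-10\theta$ on all of $[-1,1]$. Together with (7) and (8), this gives
$$
\begin{aligned}
\tfrac12\sum_{i\ne j}e_{ij}&=\mathcal N_s(\tilde B)-2(\tilde B,\mathcal AB)+b\\
&\le\varepsilon b+9(B,B)-10(B,\mathcal AB)+b\\
&\le\varepsilon b+5\sum_{i<j}\Delta(B_i,B_j).
\end{aligned}
$$
Multiplying by $8$ proves the theorem. ∎

**The graph.** Form a bipartite graph on the disjoint union $V=V_1\cup V_2$, which has $n\le2R^4$ vertices. The edge $yy'$ has weight $w_{yy'}=\langle F_yF_{y'}\rangle\ge0$. The vertex $y\in V_i$ has *mass* $\mu_y$ and *size* $\nu_y=\lambda_i\operatorname{tr}F_y$. These satisfy
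$$\sum_{y'}w_{yy'}\le\mu_y,\qquad\nu_y\le\mu_y\le2\nu_y,\qquad\sum_y\nu_y\le R_1\lambda_1+R_2\lambda_2\le3\kappa. \tag{9}$$
For $z\in[0,1]^V$, write $\mu(z)=\sum_y\mu_yz_y$, $\nu(z)=\sum_y\nu_yz_y$ and $w(z)=\sum_{\rm edges}w_{yy'}z_yz_{y'}$. Sets are identified with their indicators. Define
$$\operatorname{gain}(z)=w(z)-(\mu-\nu)(z)-6\varepsilon\,\nu(z).$$

**Proposition 2.** *There is an absolute constant $c_0$ such that the following hold for every critical triple, with $\eta=c_0\varepsilon$.*

*(a) Some $S\subseteq V$ satisfies $\frac32\le\mu(S)\le\frac52$, $\ \mu(S)-2w(S)\le\eta$ and $(\mu-\nu)(S)\le\eta$.*

*(b) From any $z\in[0,1]^V$ with $\nu(z)\le\frac12$, one can compute in polynomial time feasible $Z_1,Z_2$ with $\ell(Z_1,Z_2,D_3)\le3-\operatorname{gain}(z)$.*

*Proof.* Let $Q_1,Q_2,Q_3$ be optimal projections for the triple. We first show that $Q_i$ is nearly supported on the range of $M_i$.

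From $\tau_i\le\langle Q_i\rangle\le1+\varepsilon$ and $\sum\tau_i=3$, we get $\tau_i\ge1-2\varepsilon$ and $\langle Q_i\rangle-\tau_i\le3\varepsilon$. Consequently
$$\|(Q_i-Q_j)\mathcal T\|^2=2\ell(Q_i,Q_j)-\langle Q_i\rangle-\langle Q_j\rangle\le6\varepsilon. \tag{10}$$
Updating mode $j$ of the HOSVD does at least as well as substituting $Q_j$. Criticality therefore gives
$$3-\varepsilon<\ell(D_i,Q_j,D_k)\le\tau_i+\langle Q_j\rangle+\tau_k-\|D_iQ_j\mathcal T\|^2 .$$
So $\|D_iQ_j\mathcal T\|^2\le4\varepsilon$, and (10) implies $\|D_iQ_i\mathcal T\|=O(\sqrt\varepsilon)$.

Fix $i$ and drop the index. Let $H=I-M-D$ and $G=(I-D)(C-\lambda I)$. Then $0\preceq G\preceq C$ and $HC\preceq2G$. Because $\operatorname{tr}Q=\operatorname{tr}D$,
$$\operatorname{tr}(QG)+\operatorname{tr}\big((I-Q)D(\lambda I-C)\big)=\langle Q\rangle-\tau\le3\varepsilon. \tag{11}$$
Both terms on the left are nonnegative. In particular, $\|QH\mathcal T\|^2=\operatorname{tr}(QHC)\le6\varepsilon$.

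Work in the eigenbasis of $C$, with eigenvalues $s_a$. If $P$ projects onto the coordinates in a set $A$, then
$$\|PQ\mathcal T\|^2-\|QP\mathcal T\|^2=\sum_{a\in A,\ b\notin A}Q_{ab}^2(s_b-s_a).$$
This gives $\|QD\mathcal T\|\le\|DQ\mathcal T\|$ and $\|HQ\mathcal T\|\le\|QH\mathcal T\|$. Writing $M^\perp=D+H$, we conclude that
$$\|QD\mathcal T\|,\quad\|QM^\perp\mathcal T\|,\quad\|M^\perp Q\mathcal T\|\quad\text{are all }O(\sqrt\varepsilon). \tag{12}$$

*(a)* Put $B=MQM$ in each mode. We have the identities
$$Q-B=M^\perp Q+MQM^\perp,\qquad\langle B\rangle=\langle Q\rangle-\|QM^\perp\mathcal T\|^2,$$
$$\langle B-B^2\rangle=\|M^\perp Q(I-M^\perp)\mathcal T\|^2 .$$
By (12), $\|(Q-B)\mathcal T\|^2$, $|\langle B\rangle-1|$ and $\langle B-B^2\rangle$ are all $O(\varepsilon)$. By (1) and (10), $\Delta(B_i,B_j)=O(\varepsilon)$. Theorem 1 now provides sets $S_i$ with $\Delta(\hat B_i,B_j)=O(\varepsilon)$ for $i\ne j$.

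Take $S=S_1\cup S_2$. Comparing $\hat B_1$ and $\hat B_2$ with $B_3$ gives $|\mu(S)-2|=O(\varepsilon)$ and
$$\mu(S)-2w(S)=\Delta(\hat B_1,\hat B_2)=O(\varepsilon).$$
For $i=1,2$, (1) gives $\langle\hat B_i-\hat B_i^2\rangle=O(\varepsilon)$. Passing through $B_3\mathcal T$ and $Q_3\mathcal T$ gives $\|(\hat B_i-Q_i)\mathcal T\|^2=O(\varepsilon)$. The contribution of $S_i$ to $(\mu-\nu)(S)$ is
$$
\begin{aligned}
\operatorname{tr}(\hat B_iG_i)&=\operatorname{tr}\big((\hat B_i-\hat B_i^2)G_i\big)+\|\hat B_iG_i^{1/2}\|_F^2\\
&\le\langle\hat B_i-\hat B_i^2\rangle+2\|(\hat B_i-Q_i)\mathcal T\|^2+2\operatorname{tr}(Q_iG_i)=O(\varepsilon).
\end{aligned}
$$

*(b)* For $i=1,2$, let $A_i=\sum_{y\in V_i}z_yF_y\preceq M_i$. Set $Z_i=A_i+D_i'$, where $D'_i$ minimizes $\langle D_i'\rangle$ subject to
$$0\preceq D_i'\preceq D_i,\qquad\operatorname{tr}D'_i=\operatorname{tr}D_i-\operatorname{tr}A_i.$$
A minimizer is obtained by filling the smallest eigenvalues first. Since $M_iD_i=0$, the matrix $Z_i$ is feasible.

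To show that $D_i'$ exists and bound its cost, drop the index and put $E=D(I-Q)D$. Then $0\preceq E\preceq D$, and by (12),
$$\lambda\operatorname{tr}E\ge\langle E\rangle=\tau-\|QD\mathcal T\|^2\ge\tfrac12 .$$
Thus $u=\operatorname{tr}A/\operatorname{tr}E\le2\lambda\operatorname{tr}A\le1$, and $D-uE$ is an admissible choice of $D'$. Using (11),
$$
\begin{aligned}
\langle Z\rangle&\le\tau+\operatorname{tr}\big(A(C-\lambda I)\big)+u\operatorname{tr}\big(E(\lambda I-C)\big)\\
&\le\tau+\operatorname{tr}\big(A(C-\lambda I)\big)+6\varepsilon\lambda\operatorname{tr}A .
\end{aligned}
$$
Finally, $\ell(Z_1,Z_2,D_3)\le\langle Z_1\rangle+\langle Z_2\rangle+\tau_3-\langle Z_1Z_2\rangle$ and $\langle Z_1Z_2\rangle\ge\langle A_1A_2\rangle=w(z)$. Combining these bounds proves (b). ∎

The procedure is summarized below. Its graph search is specified in the proofs of Theorems 2 and 3.

> **Algorithm 1.** *Input:* $X$, $\mathcal Y$, $\gamma$, the ranks, and $\varepsilon$.
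>
> 1. Compute $\mathcal T$, set $Z_i=D_i$ for all $i$, and split the modes into triples.
> 2. For each triple whose three $\tau_i$ are positive:
>    - list $(D_1,D_2,D_3)$ and its three single-mode updates;
>    - build the graph from the resolutions of Theorem 1;
>    - search for $z$ with $\nu(z)\le\frac12$ and large gain, and add the solution of Proposition 2(b) to the list, skipping this candidate if a step fails;
>    - keep the listed solution of least loss.
> 3. Return the tensor $\mathcal W$ of Proposition 1.

### 3.3 Theoretical Analysis

**Complexity analysis.** Building a graph takes $O(\ln(R/\varepsilon))$ rounds, each of which forms and prunes $O(R^8)$ matrices. Below we always have $1/\varepsilon=O(\ln R)$. Everything except the graph search is therefore deterministic and takes polynomial time, even when $p$ is part of the input.

**Approximation guarantee.** Our main result follows by rounding a semidefinite relaxation of Proposition 2(a).

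**Theorem 2.** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm that, for every instance of (4) with $p\ge2$, returns $\mathcal W$ of multilinear rank at most $(R_0,\dots,R_p)$ such that, with probability at least $0.99$,*
$$\mathcal L(\mathcal W)\le(p+1)\Big(1-c\,\frac{\ln\ln\kappa}{\ln\kappa}\Big)\mathcal L(\mathcal W^*)\le(p+1)\Big(1-c\,\frac{\ln\ln R}{\ln R}\Big)\mathcal L(\mathcal W^*).$$

*Proof.* The second inequality holds because $\ln\ln x/\ln x$ decreases for $x\ge16$. For the first, take $\varepsilon=a\ln\ln\kappa/\ln\kappa$ with a small absolute constant $a$. By (5) and Propositions 1 and 2, it suffices to find, on each critical triple, a vector $z$ with $\nu(z)\le\frac12$ and gain at least $\varepsilon$.

**Relaxation.** Delete the vertices of mass above $5/2$; none lies in the set $S$ of Proposition 2(a). Find vectors $v_y$, with $x_y=\|v_y\|^2\le1$, such that
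$$0\le v_y\cdot v_{y'}\le x_y\quad(y\ne y'),\qquad\sum_{y'}\nu_{y'}\,v_y\cdot v_{y'}\le3x_y\quad\text{for all }y,$$
$$\sum_y\nu_yx_y\le3,\qquad\sum_y(\mu_y-\nu_y)x_y\le2\eta,$$
$$\sum_{\rm edges}w_{yy'}\|v_y-v_{y'}\|^2\le2\eta,\qquad\sum_{\rm edges}w_{yy'}\,v_y\cdot v_{y'}\ge\tfrac12 .$$
The indicator of $S$ is a solution. Mix its Gram matrix, with weight $\eta/(10n)$, with the second-moment matrix of a random set containing each vertex independently with probability $1/(10n)$. The mixture satisfies all constraints, including semidefiniteness, with inverse-polynomial slack. The ellipsoid method therefore finds a solution in polynomial time.

Discard zero vectors and put $u_y=v_y/\|v_y\|$. Call an edge *good* if $u_y\cdot u_{y'}\ge1-4\eta$. Every other edge has $\|v_y-v_{y'}\|^2\ge8\eta\,v_y\cdot v_{y'}$, so these edges contribute at most $\frac14$ to the last constraint. With $m_{yy'}=\min(x_y,x_{y'})\ge v_y\cdot v_{y'}$, it follows that
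$$\sum_{\rm good}w_{yy'}m_{yy'}\ge\tfrac14. \tag{13}$$

Call $y''$ *near* $y$ if $u_y\cdot u_{y''}>\frac12$. In that case $x_{y''}\ge v_y\cdot v_{y''}>\frac12\|v_y\|\|v_{y''}\|$. Hence $\|v_{y''}\|>\frac12\|v_y\|$ and $v_y\cdot v_{y''}>x_y/4$. The vertices near $y$ therefore have total size at most $12$.

**One sample.** Put $t=\sqrt{18\ln\kappa}$ and $\beta=\bar\Phi(t)$. Independently draw a standard Gaussian vector $g$ and a uniform $r\in[0,1]$, and let
$$U=\{y:\ x_y\ge r,\ g\cdot u_y\ge t\}.$$
Then $\Pr[y\in U]=\beta x_y$.

Fix a good edge $yy'$ and set $\sigma=\frac13(\ln\kappa)^{-1/2}$. If $72c_0a\le\frac12$, then (2) gives
$$\Pr[y,y'\in U]\ge\tfrac13m_{yy'}\beta\kappa^{-72\eta}\ge m_{yy'}\beta\sigma .$$
If $y''$ is not near $y$, then (3) gives $\Pr[y,y',y''\in U]\le m_{yy'}\beta\kappa^{-3}$. By (9) and Markov's inequality, the probability that $U$ contains $y$, $y'$ and non-near vertices of total size above $1$ is at most $3m_{yy'}\beta\kappa^{-2}$. Since $3\kappa^{-2}\le\sigma/2$ for $\kappa\ge16$,
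$$\Pr[y,y'\in U,\ \nu(U)\le13]\ge\tfrac12m_{yy'}\beta\sigma. \tag{14}$$

**A union of samples.** Let $\bar U$ be the union of $L=\lceil1/(4\beta)\rceil=\kappa^{O(1)}$ independent samples. For each sample, consider the event that it satisfies the condition in (14), while the other samples all miss $y$ and have sizes summing to at most $3$.

Each of the last two requirements fails with probability at most $\frac14$, and both are independent of the first. The $L$ events are disjoint. Hence
$$\Pr[y,y'\in\bar U,\ \nu(\bar U)\le16]\ge\tfrac14Lm_{yy'}\beta\sigma\ge\tfrac1{16}m_{yy'}\sigma .$$

Let $z=\mathbf 1_{\bar U}/32$ if $\nu(\bar U)\le16$, and $z=0$ otherwise. Then $\nu(z)\le\frac12$. Using (13) and $\mathbb E(\mu-\nu)(\bar U)\le2\eta L\beta\le2\eta$, we obtain
$$\mathbb E\operatorname{gain}(z)\ge2^{-16}\sigma-\eta/16-3\varepsilon .$$
Since $\varepsilon\le a(\ln\kappa)^{-1/2}=3a\sigma$, this is at least $2\varepsilon$ for small $a$.

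By (9), $\operatorname{gain}(z)\le w(z)\le\mu(z)/2\le\frac12$. The gain is therefore at least $\varepsilon$ with probability at least $\varepsilon$. Keeping the best of $O(\varepsilon^{-1}\ln p)$ trials succeeds on all critical triples with probability at least $0.99$. ∎

**Trading time for accuracy.** A different search on the same graph gives a saving that stays constant as the ranks grow.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $p\ge2$ and every integer $2\le k\le R$, a deterministic algorithm running in polynomial time plus $p\,R^{O(k)}$ returns $\mathcal W$ of multilinear rank at most $(R_0,\dots,R_p)$ with*
$$\mathcal L(\mathcal W)\le(p+1)\Big(1-c\,\frac{\ln k}{\ln R}\Big)\mathcal L(\mathcal W^*).$$
*In particular, for fixed $\alpha\in(0,1]$, the choice $k=\lceil R^{\alpha/2}\rceil$ gives the factor $(p+1)(1-c\alpha/2)$ in polynomial time plus $2^{O_\alpha(R^\alpha)}$.*

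*Proof.* Take $\varepsilon=a\ln k/\ln R$ with a small absolute constant $a$, and consider a critical triple. Delete all vertices with $\mu_y-\nu_y>\mu_y/1000$ or $\mu_y<\varepsilon/n$. This removes mass at most $1000\eta+\varepsilon$ from $S$.

Call a nonempty set $U$ *dense* if $\mu(U)\le4$ and $w(U)\ge\mu(U)/4$. We repeatedly find and remove a dense set, until the union $\bar U$ of these sets has mass at least $\varepsilon$. This takes at most $n$ steps. At the end, $\mu(\bar U)\le5$ and $w(\bar U)\ge\mu(\bar U)/4$. Thus $z=\mathbf 1_{\bar U}/10$ has $\nu(z)\le\frac12$ and
$$\operatorname{gain}(z)\ge\mu(\bar U)\Big(\frac1{400}-\frac1{10^4}-0.6\,\varepsilon\Big)\ge\frac\varepsilon{1000}.$$
The guarantee then follows from (5) and Propositions 1 and 2.

It remains to find a dense set at each step. Put $\eta'=1001\eta+2\varepsilon$ and $\theta=1000\eta'$, so that $\theta\le\frac12$ for small $a$. The surviving part $S'$ of $S$ satisfies $1\le\mu(S')\le3$ and $\mu(S')-2w(S')\le\eta'$.

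Work in $L^2(\mu)$ on the surviving vertices, and define
$$(Pf)_y=\tfrac12\Big(f_y+\mu_y^{-1}\sum_{y'}w_{yy'}f_{y'}\Big).$$
This operator is self-adjoint with spectrum in $[0,1]$. It preserves nonnegativity and does not increase the $L^1(\mu)$ norm. With $b_y=\mu_y-\sum_{y'}w_{yy'}\ge0$, its energy form is
$$\mathcal E(f)=\langle f,(I-P)f\rangle_\mu=\tfrac12\sum_{\rm edges}w_{yy'}(f_y-f_{y'})^2+\tfrac12\sum_yb_yf_y^2 .$$
In particular, $2\mathcal E(\mathbf 1_U)=\mu(U)-2w(U)$.

Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue at least $1-\theta$, and let $\delta_y=\mathbf 1_{\{y\}}/\mu_y$. We have $\|\mathbf 1_{S'}-\Pi\mathbf 1_{S'}\|^2\le\mathcal E(\mathbf 1_{S'})/\theta\le1/2000$.

**Case 1: $\|\Pi\delta_y\|^2\le k$ for every $y$.** Consider the random function equal to $3\Pi\delta_y$ with probability $\mu_y/3$ for each $y\in S'$, and to zero otherwise. Its mean is $\Pi\mathbf 1_{S'}$ and its squared norm is at most $9k$. Some average $h$ of $18000k$ samples therefore satisfies $\|h-\Pi\mathbf 1_{S'}\|^2\le1/2000$, and hence $\|h-\mathbf 1_{S'}\|^2\le1/500$.

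The set $\{h\ge\frac12\}$ differs from $S'$ by mass less than $0.01$, so it is dense. We find a dense set by enumerating all $(n+1)^{18000k}=R^{O(k)}$ possible averages.

**Case 2: $\|\Pi\delta_y\|^2>k$ for some $y$.** Let $t=\lfloor\ln k/(4\theta)\rfloor$. Then
$$\|P^t\delta_y\|^2\ge k(1-\theta)^{2t}\ge1,\qquad\|\delta_y\|^2\le n/\varepsilon .$$
We have $t+1=\Omega(a^{-1}\ln R)$ and $\ln(n/\varepsilon)\le O(\ln R)+\ln(1/a)$. Thus $t\ge100\ln(n/\varepsilon)$ for small $a$.

Consequently some $f=P^s\delta_y$ with $s<t$ satisfies $\|Pf\|^2\ge0.99\|f\|^2$. This function is nonnegative, and
$$\|f\|_1\le1\le\|f\|^2,\qquad\mathcal E(f)\le\|f\|^2-\|Pf\|^2\le\|f\|^2/100 .$$
Put $h=(f-\frac14)_+$. Its support has mass at most $4$. Since $h^2\ge f^2-f/2$, we have $\|h\|^2\ge\|f\|^2/2$, and so $\mathcal E(h)\le\mathcal E(f)\le\|h\|^2/50$.

For the level sets $U_r=\{h^2>r\}$, Cauchy–Schwarz gives
$$
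\begin{aligned}
\int_0^\infty\big(\mu(U_r)-2w(U_r)\big)\,dr&=\sum_{\rm edges}w_{yy'}|h_y^2-h_{y'}^2|+\sum_yb_yh_y^2\\
&\le\sqrt{2\mathcal E(h)\cdot2\|h\|^2}\\
&<\tfrac12\|h\|^2=\tfrac12\int_0^\infty\mu(U_r)\,dr .
\end{aligned}
$$
One of these at most $n$ nonempty level sets is therefore dense. ∎

## 4 Kernel Extension

Both guarantees extend to kernelized HOLRR. Let $\Phi$ be the matrix of feature vectors, $K=\Phi\Phi^\top$ the Gram matrix, and $U=K^{+/2}\Phi$. Then
$$\|U\|_{\rm op}\le1,\qquad K^{1/2}U=\Phi,\qquad\Phi U^\top=K^{1/2}.$$
Multiplication along mode $0$ by $U$ or $U^\top$ thus passes between the problems with designs $\Phi$ and $K^{1/2}$. It preserves the fitted values and increases neither the norm nor any rank.

It therefore suffices to run Algorithm 1 with $X=K^{1/2}$. If $\mathcal W$ is the output and $k_x$ is the vector of kernel values between $x$ and the training inputs, the prediction at $x$ is $\mathcal W\times_0(K^{+/2}k_x)^\top$.

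## 5 Hardness of Approximation

We now show that the saving in Theorem 2 has the right order in $\kappa$. For a weighted graph, let $\pi$ be the stationary distribution and $H$ the random walk operator. The expansion of a set $S$ is $1-\langle\mathbf 1_S,H\mathbf 1_S\rangle_\pi/\pi(S)$.

The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) asserts that for every $\zeta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two cases: some set of measure $\delta$ has expansion at most $\zeta$, or every such set has expansion at least $1-\zeta$.

We use Theorem 3.5 of Raghavendra, Steurer and Tulsiani (2012). Under SSEH, for every integer $q\ge2$, every small $\varepsilon>0$ and every $\xi>0$, it is NP-hard to distinguish the following cases.

- **Yes:** some $S$ with $\pi(S)=1/q$ has expansion at most $\varepsilon+o(\varepsilon)\le2\varepsilon$.
- **No:** every $U$ satisfies $\langle\mathbf 1_U,H\mathbf 1_U\rangle_\pi\le\pi(U)^{1+\varepsilon/4}+\xi$.

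Their No case is stated with the Gaussian noise stability of a half-line at correlation $\rho=1-\varepsilon/2$. We have replaced it by its standard hypercontractive upper bound $\pi(U)^{2/(1+\rho)}\le\pi(U)^{1+\varepsilon/4}$.

**Theorem 4.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $p\ge2$ there is a constant $c_p$ such that, for all sufficiently large $\kappa_0$, no randomized polynomial-time algorithm approximates (4) within*
$$(p+1)\Big(1-c_p\frac{\ln\ln\kappa_0}{\ln\kappa_0}\Big)$$
*on all instances with $\kappa\le\kappa_0$.*

*Proof.* Set
$$q=\lfloor\kappa_0/2\rfloor,\qquad\delta=\frac1q,\qquad a=\frac1{\ln q},\qquad\varepsilon=\frac{16\ln\ln q}{\ln q},\qquad\xi=a\delta .$$
Take an instance of the problem above with $m$ vertices.

**Construction.** Divide a circle of length $1$ into arcs of lengths $\pi(v)$. Also divide it into $d$ equal cells, where $d$ is a multiple of $q$ to be chosen below. Let $h=\xi/m$ and require $d\ge1/h$.

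Draw $v\sim\pi$ and independent random neighbors $v_0,\dots,v_p$ of $v$. Independently for each $i$, pick a uniform point in the arc of $v_i$, shift it by a uniform amount in $[0,h]$, and record its cell $j_i$. Let $\mathcal D$ be the law of $j=(j_0,\dots,j_p)$. Its marginals are uniform, and
$$\mathcal D_{\max}:=\max_j\mathcal D(j)\le(dh)^{-(p+1)}\le(dh)^{-3}.$$
Define $\mathcal T_j=\pm\sqrt{\mathcal D(j)}$ with independent uniform signs. Take $X=I$, $\gamma=0$, $\mathcal Y=\mathcal T$ and $R_i=(1-\delta)d$.

**Concentration.** For fixed projections $Z_0,\dots,Z_p$ of any ranks, $\ell(Z)$ is a quadratic form in the signs, with mean
$$\bar\ell(Z)=\mathbb E_{j\sim\mathcal D}\Big[1-\prod_i\big(1-(Z_i)_{j_ij_i}\big)\Big].$$
Its matrix $A$ satisfies $0\preceq A\preceq\operatorname{diag}(\mathcal D)$, so both $\|A\|_{\rm op}$ and $\|A\|_F^2$ are at most $\mathcal D_{\max}$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $u$ from the mean by $2\exp(-\Omega(\min\{u^2/\|A\|_F^2,\ u/\|A\|_{\rm op}\}))$. For $u=\xi/2$, this is $2\exp(-\Omega(\xi^2d^3h^3))$.

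Both $\ell$ and $\bar\ell$ are $1$-Lipschitz in each $Z_i$ for the operator norm. By the volume bound, the tuples of projections have a net of accuracy $\xi/(4p+4)$ in each mode and of size $\exp(O_{p,q}(d^2))$. A suitable $d=O_{p,q}(m^3)$ therefore ensures, with probability at least $0.99$, that
$$|\ell(Z)-\bar\ell(Z)|\le\xi\qquad\text{for all tuples of projections.} \tag{15}$$
Assume (15). Taking all projections but one to be zero shows that $\tau_i\ge\delta-\xi>\delta/2$. Since $R_i\lambda_i\le\|\mathcal T\|^2=1$, the instance has $\kappa\le2q\le\kappa_0$.

**Yes case.** Choose $\delta d$ cells whose union differs from the arcs of $S$ by measure $O(m/d)=O(\xi)$. Let every $Z_i$ project onto these coordinates.

A shift crosses the endpoint of an arc with probability at most $mh=\xi$. By reversibility, $\Pr[v\notin S,\ v_i\in S]\le2\varepsilon\delta$. A union bound and (15) give
$$\mathrm{OPT}\le\delta+(p+1)\big(2\varepsilon\delta+O(\xi)\big)=\delta\big(1+O_p(\varepsilon)\big).$$

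**No case.** Let $f,g$ be $[0,1]$-valued functions on the vertices with mean $\delta$. The set $U=\{f>a\}\cup\{g>a\}$ has $\pi(U)\le2\delta/a\le q^{-1/2}$. Since $q^{-\varepsilon/8}=a^2$,
$$\langle f,Hg\rangle_\pi\le2a\delta+\langle\mathbf 1_U,H\mathbf 1_U\rangle_\pi\le2a\delta+\frac{2\delta}{a}a^2+\xi=5\xi .$$
The function $Hg$ is also $[0,1]$-valued with mean $\delta$, so $\langle Hf,Hg\rangle_\pi\le5\xi$ as well.

For feasible projections, the functions $f_i(u)=\mathbb E[(Z_i)_{j_ij_i}\mid v_i=u]$ are of this type. Bonferroni's inequality gives
$$\bar\ell(Z)\ge(p+1)\delta-\sum_{i<i'}\langle Hf_i,Hf_{i'}\rangle_\pi\ge(p+1)\delta-O_p(\xi).$$
By (15), $\mathrm{OPT}\ge(p+1)\delta(1-O_p(a))$.

The optima in the two cases differ by a factor at least $(p+1)(1-O_p(\varepsilon))$. Rounding the entries of $\mathcal T$ to polynomially many bits changes every loss by much less than $\xi$. For large enough $c_p$, an algorithm as in the statement would therefore distinguish the two cases. ∎

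## 6 Conclusion

The factor $p+1$ for higher-order low-rank regression can be improved in polynomial time for every $p\ge2$ and all ranks. For fixed $p$, under the assumptions of Theorem 4, the best achievable factor in terms of $\kappa$ is $(p+1)\big(1-\Theta_p(\ln\ln\kappa/\ln\kappa)\big)$. A constant saving is available in time subexponential in the rank.

The constants in these guarantees are small and the polynomials have high degree, so we make no claim of practical speed. We also do not claim that the saving is optimal as a function of $R$ alone.

## References

- N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.
- S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.
- N. Bansal et al. Min-max graph partitioning and small set expansion. FOCS, 2011.
- H. Barnum, C. Caves, C. Fuchs, R. Jozsa, B. Schumacher. Noncommuting mixed states cannot be broadcast. *Phys. Rev. Lett.*, 1996.
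- M. Colbrook, G. Stepaniants. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370, 2026.
- L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.
- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- M. Fahrbach, M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.
- R. Gandhi, G. Kortsarz. On set expansion problems and the small set expansion conjecture. *Discrete Appl. Math.*, 2015.
- E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM J. Comput.*, 2002.
- H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
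- A. Mahankali, D. Woodruff, Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417, 2022.
- G. Rabusseau, H. Kadri. Higher-order low-rank regression. arXiv:1602.06863, 2016.
- P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC, 2010.
- P. Raghavendra, D. Steurer, P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. STOC, 2010.
- P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC, 2012; arXiv:1011.2586.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. SODA, 2019.
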